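\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\Agg}{\textnormal{\textsc{Agg}}}
\newcommand{\Flow}{F_{\mathrm{low}}}

\begin{document}
\title{The Price of Confidence for Byzantine Resilient\\ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
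\maketitle

\begin{abstract}
In Byzantine Resilient SGD, a server follows aggregated gradients whose mean is positively correlated with the true gradient. Roberts and Smyth showed that a randomly selected iterate then has a small gradient in expectation. We show that no algorithm can upgrade this to a high probability guarantee at logarithmic cost. Returning an $\epsilon$-stationary point with probability $1-\delta$ takes $\Theta(\delta^{-2}\epsilon^{-4})$ iterations, so a random iterate and Markov's inequality are optimal, whereas unbiased gradients cost only logarithms of $1/\delta$. For a list of fixed length $\ell$ the answer is $\Theta(\delta^{-2/\ell}\epsilon^{-4})$. The lower bound holds with light-tailed noise, one Byzantine node, and standard aggregators such as Krum or the median. We also locate the accuracy at which the dependence on $\delta$ changes from polylogarithmic to quadratic.
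\end{abstract}

\section{Introduction} \label{sec_introduction}
In distributed learning, a server minimizes an objective $F$ using stochastic gradients reported by many nodes. Some of the nodes may be Byzantine and report arbitrary vectors. The Byzantine Resilient SGD (BRSGD) method of Blanchard et al.~\cite{blanchard} defends against them by replacing the average of the reports with a robust aggregate. Two things are asked of this aggregate: its mean must have a large enough inner product with $\grad F$, and its moments must be controlled by those of an honest gradient.

Roberts and Smyth \cite{roberts} analyzed BRSGD for smooth nonconvex objectives under the expected smoothness condition of \cite{khaled}. They showed that an iterate drawn at random from the first $K$ has expected gradient norm $\bigO(K^{-a})$, where the learning rates can be chosen to give any $a<1/4$. A user who trains one model will also want to know the probability $\delta$ that its gradient norm exceeds $\epsilon$. Applying Markov's inequality to their second moment bound leads to roughly $\delta^{-2}\epsilon^{-4}$ iterations.

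For unbiased gradients this is very wasteful. The two-phase method of Ghadimi and Lan \cite{ghadimi} generates a few candidates, estimates the gradient at each, and keeps the best, which costs only logarithms of $1/\delta$. In this paper we show that under the assumptions of \cite{roberts} neither this method nor any other improves on Markov's inequality.

\paragraph{Related Work}
Aggregators designed for BRSGD include Krum \cite{blanchard}, several kinds of median \cite{xie} and Bulyan \cite{bulyan}. The inner product condition is a form of the pseudogradient condition of Polyak and Tsypkin \cite{polyak}, and its combination with expected smoothness is also studied in the literature on biased SGD \cite{demidovich}.

For unbiased gradients of bounded variance, Arjevani et al.~\cite{arjevani} proved that every algorithm needs $\Omega(\epsilon^{-4})$ queries. Lower bounds on the error floor or the complexity of Byzantine-robust optimization are given in \cite{karimireddy,shi,ruan}, and lower bounds for additively biased derivatives in \cite{shyam}. These do not address the cost of a small failure probability. Lower bounds that are polynomial in $1/\delta$ are known for SGD and related linear methods \cite{sadiev,fatkhullin,wu}. They come from rare large noise and apply only to particular algorithms; clipping or normalization avoids them. We know of no earlier lower bound for smooth stochastic optimization that is polynomial in $1/\delta$ and applies to all algorithms.

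Our proof uses a chain function in the style of \cite{carmon,arjevani}. A chain of very similar form, with a hidden sign vector in each block, appears for finite sums in \cite[Appendix D]{zhou}, building on work of Peng et al.\ cited there. We claim no novelty for the chain, and analyze it in full because we need a version with Gaussian noise. The idea of letting Byzantine nodes turn one gradient distribution into another is used in \cite{karimireddy}.

\paragraph{Contributions}
We determine, up to an absolute constant, the number of resilient aggregates needed to return an $\epsilon$-stationary point with probability $1-\delta$ for small $\epsilon$. This includes the dependence on the resilience angle and the expected smoothness constants (Theorems~\ref{thm_upper} and~\ref{thm_main}). If the server may return $\ell$ points, of which one must be good, our bounds agree up to a factor $\bigO(\ell)$. The new ingredient is a hidden sawtooth, which makes confidence $1-\delta$ at accuracy $\epsilon$ as hard as constant confidence at accuracy $\epsilon\sqrt{\delta}$.

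We then produce the hard instances inside the distributed model, using one Byzantine node and any of the aggregators above (Theorem~\ref{thm_byzantine}). Finally, we show that the $K^{-1/4}$ rate does not extend to any moment of the gradient above the second, and we identify when confidence becomes cheap again (Corollaries~\ref{cor_tail} and~\ref{cor_threshold}).

\paragraph{Structure}
Section~\ref{sec_model} sets out the model and the upper bound. Section~\ref{sec_lower} proves the lower bounds. Section~\ref{sec_rates} derives the consequences for convergence rates, and Section~\ref{sec_conclusion} lists what remains open.

\paragraph{Notation}
Norms and inner products are Euclidean. We write $[m]:=\{1,\ldots,m\}$ and $t_+:=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $w$ is $\epsilon$-stationary if $\|\grad F(w)\|\le\epsilon$.

\section{Problem \& Iterate Selection} \label{sec_model}

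\subsection{Byzantine Adversarial Model}
In iteration $k$ the server broadcasts $w_k\in\R^d$, and each of $m$ nodes draws an independent copy of a gradient estimator $G(w_k)$. An adversary who knows $F$ and sees these vectors replaces at most $q$ of them, and may pick different nodes in different iterations. The server applies a function $\Agg$ to the $m$ reports and obtains $A_k\in\R^d$. BRSGD then sets $w_{k+1}=w_k-\alpha_kA_k$ for a learning rate $\alpha_k>0$. We write $\E_k$ for expectation conditional on the past, including $w_k$. The assumptions of \cite{roberts} are as follows.

\begin{assumption}[Smoothness] \label{ass_smooth}
$F$ is $L$-smooth, $F\ge\Flow$, and $F(0)-\Flow\le\Delta$.
\end{assumption}

\begin{assumption}[Expected Smoothness] \label{ass_es}
We have $\E_k[G(w_k)]=\grad F(w_k)$ and
\[
\E_k[\|G(w_k)\|^2]\le 2A(F(w_k)-\Flow)+B\|\grad F(w_k)\|^2+C .
\]
\end{assumption}

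\begin{assumption}[$\alpha$-Byzantine Resilience] \label{ass_res}
For some $\alpha\in[0,\pi/2)$ and $\kappa:=1-\sin\alpha$,
\begin{equation}
\langle \E_k[A_k],\grad F(w_k)\rangle\ge\kappa\|\grad F(w_k)\|^2. \label{eq_R1}
\end{equation}
Also $\E_k[\|A_k\|^r]\le E_r\,\E_k[\|G(w_k)\|^r]$ for $r=2,3,4$ and some constants $E_r$.
\end{assumption}

The moment condition is stated in \cite{blanchard,roberts} with products of lower moments, which is equivalent by Jensen's inequality. With $(A',B',C'):=E_2\cdot(A,B,C)$, the last two assumptions give
\begin{equation}
\E_k[\|A_k\|^2]\le 2A'(F(w_k)-\Flow)+B'\|\grad F(w_k)\|^2+C'. \label{eq_R2}
\end{equation}
The analysis in \cite{roberts} uses the aggregates only through \eqref{eq_R1} and \eqref{eq_R2}.

\subsection{The Selection Problem}
Fix $L,\Delta,\kappa,A',B',C'$. Our bounds depend on the last four only through
\[
\beta:=\frac{B'}{\kappa^2}\qquad\text{and}\qquad V:=\frac{A'\Delta+C'}{\kappa^2},
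\]
and we assume throughout that $\beta\ge1$.

\begin{definition} \label{def_complexity}
An \emph{instance} consists of a dimension $d$, a function $F:\R^d\to\R$ and a number $\Flow$ satisfying Assumption~\ref{ass_smooth}, and a rule that answers each query $w_k$ with a random vector $A_k$ satisfying \eqref{eq_R1} and \eqref{eq_R2}. A \emph{server} is any randomized algorithm that knows $d$ and the constants, makes $K$ adaptive queries, and returns $\ell$ points of $\R^d$. It \emph{fails} if none of them is $\epsilon$-stationary. We let $K_\ell(\epsilon,\delta)$ be the least $K$ for which some server fails with probability at most $\delta$ on every instance.
\end{definition}

The server may query and return any points it likes, so restarts, momentum, clipping and validation by repeated queries are all allowed. As in BRSGD, it has no function values and no trusted data of its own. The main case is $\ell=1$. Throughout we put
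\[
p:=\delta^{1/\ell}.
\]

\subsection{Existing Upper Bound}
The following is the constant learning rate form of the analysis in \cite{khaled,roberts}, combined with Markov's inequality. We include the proof to fix the constants.

\begin{theorem} \label{thm_upper}
For all $\epsilon>0$, $\delta\in(0,1)$ and $\ell\ge1$, we have $K_\ell(\epsilon,\delta)\le\ell K_0$, where
\[
K_0:=\left\lceil L\Delta\max\left\{\frac{4\beta}{p\epsilon^2},\frac{32V}{p^2\epsilon^4}\right\}\right\rceil .
\]
This is attained by running BRSGD $\ell$ times from $w_0=0$, for $K_0$ iterations each, and returning a uniformly random iterate of each run.
\end{theorem}
\begin{proof}
Take $\alpha_k=\eta/\kappa$, where $1/\eta=\max\{L\beta,(2LVK_0/\Delta)^{1/2}\}$. Consider one run, conditionally on the earlier ones, and let $e_k:=\E[F(w_k)]-\Flow$. If $e_k\le2\Delta$, then smoothness, \eqref{eq_R1} and \eqref{eq_R2} give
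\[
e_{k+1}\le e_k-\frac{\eta}{2}\E[\|\grad F(w_k)\|^2]+2LV\eta^2 .
\]
Since $e_0\le\Delta$ and $2LV\eta^2K_0\le\Delta$, induction shows that $e_k\le2\Delta$ for all $k\le K_0$. Summing, an index $R$ uniform on $\{0,\ldots,K_0-1\}$ satisfies $\E[\|\grad F(w_R)\|^2]\le4\Delta/(\eta K_0)\le p\epsilon^2$. Each run therefore fails with conditional probability at most $p$, and all fail with probability at most $p^\ell=\delta$.
\end{proof}

\section{New Lower Bound Analysis} \label{sec_lower}
Our hard objectives have the form $F(x,s)=F_0(x)+S(s)$ with $s\in\R$. The function $F_0$ is a chain whose gradient norm stays above $\gamma\approx\epsilon\sqrt p$ for about $\gamma^{-4}$ queries. The function $S$ is a sawtooth, with slope $\epsilon$ on a random fraction of the line of order $p$, and slope of order $-p\epsilon$ between the teeth.

The aggregate reports the same value in the $s$ coordinate at every $s$, and so reveals nothing about the teeth. Between the teeth this report has the wrong sign, which costs about $p\epsilon^2$ in \eqref{eq_R1}. However, \eqref{eq_R1} is a single inequality for the whole vector, and the $x$ coordinates can supply a surplus of $\gamma^2$. Until it finishes the chain, the server must choose $s$ blindly.

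We first construct the chain. Let
\[
\chi(t):=\min\{1,(2-|t|)_+\},\qquad \Phi(t):=\int_0^t\chi(u)\,du .
\]
Then $\Phi$ is odd and nondecreasing, $\Phi(t)=t$ on $[-1,1]$, and $|\Phi|\le3/2$. Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. For a matrix $\theta\in\{-1,0,1\}^{T\times D}$ and a point $x=(x_1,\ldots,x_T)\in(\R^D)^T$, set $y_0:=1$ and
\begin{equation}
y_j:=\frac1D\sum_{i=1}^D\theta_{ji}\Phi(\sqrt D\,x_{ji}),\qquad
f_\theta(x):=\frac12\|x\|^2-\sum_{j=1}^T\psi(y_{j-1})(2+y_j). \label{eq_chain}
\end{equation}
Progress along the chain is measured by
\[
J_\theta(x):=1+\max\{j\in\{0,\ldots,T\}:y_j>1/8\}\in[T+1].
\]

\begin{lemma} \label{lem_chain}
There is an absolute constant $\Lambda\ge1$ such that, for every $\theta\in\{\pm1\}^{T\times D}$, the function $f_\theta$ is $\Lambda$-smooth, $f_\theta(0)-\inf f_\theta\le4T$, and $\|\grad f_\theta(x)\|\ge1/6$ whenever $J_\theta(x)\le T$.
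\end{lemma}
\begin{proof}
Block $j$ of the gradient is
\begin{equation}
\grad_jf_\theta(x)=x_j-\mu_jv_j,\qquad \mu_j:=\psi(y_{j-1})+\psi'(y_j)(2+y_{j+1}), \label{eq_gradient}
\end{equation}
where $v_{ji}:=D^{-1/2}\theta_{ji}\chi(\sqrt D\,x_{ji})$ and the second term of $\mu_j$ is omitted for $j=T$. The vector $v_j=\grad_jy_j$ has norm at most $1$ and is $1$-Lipschitz in $x_j$. In particular, $y_j$ is $1$-Lipschitz in $x_j$. The coefficient $\mu_j$ is a bounded Lipschitz function of $(y_{j-1},y_j,y_{j+1})\in[-3/2,3/2]^3$, with absolute constants. Hence $\grad_jf_\theta$ is Lipschitz, with an absolute constant, in the at most three blocks on which it depends. Squaring and summing over $j$ proves smoothness. The second claim follows from $f_\theta(0)=-2$ and $f_\theta\ge-7T/2$.

If $J_\theta(x)\le T$ then $y_T\le1/8$, so there is a first $j\ge1$ with $y_j<1/4$. For this $j$ we have $\mu_j\ge\psi(y_{j-1})=1$. Put $r_i:=\theta_{ji}\sqrt D\,x_{ji}$, and let $t$ be the fraction of indices $i$ with $r_i\le1/2$. Then
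\[
\frac14>y_j=\frac1D\sum_{i=1}^D\Phi(r_i)\ge\frac12(1-t)-\frac32t,
\]
so $t>1/8$. Each such index has $\mu_j\chi(r_i)-r_i\ge1/2$, as one sees by treating $r_i\in[-1,1/2]$ and $r_i<-1$ separately. Therefore
\[
\|\grad_jf_\theta(x)\|^2=\frac1D\sum_{i=1}^D(\mu_j\chi(r_i)-r_i)^2\ge\frac1{32}. \qedhere
\]
\end{proof}

For $J\in[T+1]$, let $\mathcal N_J(\sigma)$ be the law of a vector whose entries are independent $N(0,\sigma^2/D)$ variables in the blocks $\{J-1,J\}\cap[T]$ and zero elsewhere. Its expected squared norm lies in $[\sigma^2,2\sigma^2]$. The next lemma shows that with this noise each block takes order $\sigma^2$ queries to pass.

\begin{lemma} \label{lem_hiding}
There is an absolute constant $c_0>0$ with the following property. Let $\sigma>0$, $n:=1+\lfloor c_0\sigma^2\rfloor$ and $D\ge1152\log(2nT^{3/2})$, and let $\theta$ be uniform on $\{\pm1\}^{T\times D}$. Suppose a randomized algorithm chooses points $x^1,\ldots,x^{nT}$ in turn, and after choosing $x$ observes
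\begin{equation}
J_\theta(x)\quad\text{and}\quad\grad f_\theta(x)+\xi,\qquad\text{with a fresh }\xi\sim\mathcal N_{J_\theta(x)}(\sigma). \label{eq_reply}
\end{equation}
Then with probability at least $1/2$ we have $J_\theta(x^t)\le T$ for all $t\le nT$.
\end{lemma}
\begin{proof}
Say that time $t$ belongs to epoch $\lceil t/n\rceil$, and let $\tau$ be the first $t$ with $J_\theta(x^t)>\lceil t/n\rceil$. It suffices to show that $\Prob(\tau\le nT)\le1/2$. Fix a time $t$ in epoch $j\le T$, and let $\theta'$ be $\theta$ with rows $j,\ldots,T$ set to zero. Let $\Q$ be the law of the experiment in which all observations \eqref{eq_reply} are generated from $\theta'$. We continue to define $\tau$ using $\theta$.

Under $\Q$, the point $x^t$ is independent of rows $j,\ldots,T$ of $\theta$. The event $\tau=t$ requires that $y_{j'}>1/8$ at $x^t$ for some $j'\ge j$. Since $|\Phi|\le3/2$, Hoeffding's inequality gives
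\begin{equation}
\Q(\tau=t)\le Te^{-D/288}. \label{eq_Q}
\end{equation}

We now compare the two experiments at a point $x$ with $J:=J_\theta(x)\le j$. Passing to $\theta'$ leaves $y_0,\ldots,y_{j-1}$ unchanged and sets the others to zero, so $J_{\theta'}(x)=J$. For both matrices, $\psi$ and $\psi'$ vanish at $y_J,\ldots,y_T$. By \eqref{eq_gradient}, $\mu_{j'}=0$ for $j'>J$ and $\mu_J=\psi(y_{J-1})$, so the gradient involves only rows $1,\ldots,J$. If $J<j$, the two observations therefore have the same law. If $J=j$, then $\grad f_{\theta'}(x)-\grad f_\theta(x)$ equals $\psi(y_{j-1})v_j$ in block $j$, equals $\psi'(y_{j-1})y_jv_{j-1}$ in block $j-1$ (if $j\ge2$), and is zero elsewhere. This difference lies in the noisy blocks and has squared norm at most $M:=1+\frac94\|\psi'\|_\infty^2$. The likelihood ratio of the two Gaussian observations thus has second moment at most $e^{MD/\sigma^2}$ under $\Q$.

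For $u<t$, let $Z_u$ be the likelihood ratio of observation $u$ if $u<\tau$, and let $Z_u:=1$ otherwise. Given $\theta$, whether $u<\tau$ is decided before observation $u$ is made. Moreover $Z_u=1$ unless $u$ is in epoch $j$, which leaves at most $n-1$ factors. Take $c_0:=1/(576M)$. By successive conditioning, $Z:=\prod_{u<t}Z_u$ satisfies
\[
\E_\Q[Z^2]\le e^{(n-1)MD/\sigma^2}\le e^{D/576}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq_Q},
\[
\Prob(\tau=t)=\E_\Q[Z\,\mathbf 1_{\tau=t}]\le\sqrt T\,e^{-D/1152}.
\]
Summing over $t\le nT$ completes the proof.
\end{proof}

Next we construct the sawtooth. It has $\ell$ independently placed teeth in each period, so that it can catch all the returned points at once.

\begin{lemma} \label{lem_saw}
Suppose $p\le1/100$. There is a random $L$-smooth function $S:\R\to\R$ with $S(0)=0$ such that, surely and for all $s$,
\begin{equation}
S(s)\ge-\frac{6\ell\epsilon^2}{L},\qquad|S'(s)|\le\epsilon,\qquad S'(s)\,(\epsilon-S'(s))\ge-100p\epsilon^2, \label{eq_saw}
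\end{equation}
and such that, for any fixed $s_1,\ldots,s_\ell\in\R$,
\begin{equation}
\Prob\big(S'(s_1)=\cdots=S'(s_\ell)=\epsilon\big)\ge6\delta/e. \label{eq_cover}
\end{equation}
\end{lemma}
\begin{proof}
Let $h:=2\epsilon/L$ and $N:=\lfloor\ell/(6p)\rfloor$, so that $N\ge\ell/(7p)\ge\ell$. Draw $u_1,\ldots,u_\ell$ independently and uniformly from $[0,Nh)$, and define
\[
\rho(s):=\max_{i\in[\ell]}\chi\big(\operatorname{dist}(s,u_i+Nh\mathbb Z)/h\big).
\]
This function takes values in $[0,1]$, is $(1/h)$-Lipschitz, and has period $Nh$. Its integral over a period is at most $3\ell h$, so its mean satisfies $\bar\rho\le3\ell/N\le21p<1/2$. Define $S$ by
\[
S(0):=0,\qquad S'(s):=\epsilon\,\frac{\rho(s)-\bar\rho}{1-\bar\rho}.
\]
Then $S'$ is Lipschitz with constant $2\epsilon/h=L$, and $-42p\epsilon\le S'\le\epsilon\rho\le\epsilon$. This gives the last two bounds in \eqref{eq_saw}. Since $S'$ has mean zero, $S$ is periodic. Its oscillation is at most the integral of $(S')_+$ over a period, which is at most $3\ell h\epsilon=6\ell\epsilon^2/L$.

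For \eqref{eq_cover}, divide the circle $\R/Nh\mathbb Z$ into $N$ arcs of length $h$, and choose exactly $\ell$ distinct arcs that together contain $s_1,\ldots,s_\ell$. If each chosen arc contains some $u_i$, then $\rho=1$ and $S'=\epsilon$ at all these points. This has probability
\[
\frac{\ell!}{N^\ell}\ge\Big(\frac{\ell}{eN}\Big)^\ell\ge\Big(\frac{6p}{e}\Big)^\ell\ge\frac{6\delta}{e}. \qedhere
\]
\end{proof}

We now combine the two pieces. Let $\gamma\ge10\epsilon\sqrt p$ and $\sigma>0$ be given. Put $T:=\lfloor L\Delta/(576\Lambda\gamma^2)\rfloor$, and take $n$, $D$ and $\theta$ from Lemma~\ref{lem_hiding} with noise level $\sigma/(6\gamma)$. If $p\le1/100$, take $S$ from Lemma~\ref{lem_saw}, independently of $\theta$. Otherwise take $S\equiv0$, which also satisfies \eqref{eq_saw}. With $\bar x:=Lx/(6\Lambda\gamma)$, define
\begin{equation}
F_0(x):=\frac{36\Lambda\gamma^2}{L}f_\theta(\bar x),\qquad F(x,s):=F_0(x)+S(s),\qquad\Flow:=F(0,0)-\Delta. \label{eq_hard}
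\end{equation}
Write $J(x):=J_\theta(\bar x)$ and $U:=\{x:J(x)\le T\}$.

\begin{lemma} \label{lem_combine}
There is an absolute constant $c_1>0$ such that the following hold whenever $\ell\max\{\epsilon^2,\gamma^2\}\le c_1L\Delta$.
\begin{enumerate}
\item Assumption~\ref{ass_smooth} holds, $F-\Flow\ge\Delta/2$, and $\|\grad F_0(x)\|\ge\gamma$ for all $x\in U$.
\item Suppose that at each query $(x,s)$ with $x\in U$, the data received by the server can be simulated from
\[
J(x)\quad\text{and}\quad\grad F_0(x)+\xi,\qquad\text{with a fresh }\xi\sim\mathcal N_{J(x)}(\sigma),
\]
by a randomized map that does not depend on $(\theta,S)$. Then every server with $K\le c_1L\Delta\sigma^2/\gamma^4$ fails with probability greater than $\delta$ for some value of $(\theta,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\grad F_0(x)=6\gamma\grad f_\theta(\bar x)$. By Lemma~\ref{lem_chain}, $F_0$ is $L$-smooth, its gradient has norm at least $\gamma$ on $U$, and $F_0(0)-\inf F_0\le144\Lambda T\gamma^2/L\le\Delta/4$. For $c_1\le1/24$ we also have $S\ge-\Delta/4$. Since $F_0$ and $S$ act on different coordinates, $F$ is $L$-smooth. This proves the first part.

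For small enough $c_1$ we have $T\ge2\ell$ and $T\ge L\Delta/(1152\Lambda\gamma^2)$. As $n\ge c_0\sigma^2/(36\gamma^2)$, reducing $c_1$ further gives $K\le nT/2$, and so $K+\ell\le nT$.

Consider an auxiliary experiment in which the simulation answers every query, whether or not $x\in U$. Everything in it is independent of $S$. Let $\mathcal E$ be the event that the $x$ parts of its $K$ queries and its $\ell$ returned points $(\hat x^i,\hat s_i)$ all lie in $U$. Treating the returned points as further queries, Lemma~\ref{lem_hiding} gives $\Prob(\mathcal E)\ge1/2$. The real experiment can be coupled to the auxiliary one so that they agree until the first query outside $U$. In particular, they return the same points on $\mathcal E$.

If $p>1/100$ then $\gamma>\epsilon$, so the server fails on $\mathcal E$. This has probability at least $1/2$, which exceeds $\delta$ when $\delta<1/2$. For larger $\delta<1$, take $D$ large enough that the last bound in the proof of Lemma~\ref{lem_hiding} gives $\Prob(\mathcal E)>\delta$.

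If $p\le1/100$, then by independence and \eqref{eq_cover},
\[
\Prob\big(\mathcal E\text{ holds and }S'(\hat s_i)=\epsilon\text{ for all }i\big)\ge3\delta/e>\delta .
\]
On this event $\|\grad F(\hat x^i,\hat s_i)\|^2\ge\gamma^2+\epsilon^2$ for all $i$, so the server fails. In both cases the failure probability exceeds $\delta$ on average over $(\theta,S)$, and hence for some value.
\end{proof}

These lemmas give our main result.

\begin{theorem} \label{thm_main}
There is an absolute constant $c>0$ with the following property. Let $\ell\ge1$, $\delta\in(0,1/2)$ and $\beta\ge5$. If $\ell\epsilon^2\le cL\Delta$ and $V\ge(1-\beta p)\epsilon^2$, then
\begin{equation}
K_\ell(\epsilon,\delta)\ge cL\Delta\left(\frac{\beta}{p\epsilon^2}+\frac{(V-\epsilon^2)_+}{p^2\epsilon^4}\right). \label{eq_main}
\end{equation}
In particular, if $\epsilon^2\le\min\{cL\Delta,V/2\}$, then with absolute implied constants,
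\begin{equation}
K_1(\epsilon,\delta)=\Theta\left(\frac{L\Delta}{(1-\sin\alpha)^2}\left(\frac{B'}{\delta\epsilon^2}+\frac{A'\Delta+C'}{\delta^2\epsilon^4}\right)\right). \label{eq_tight}
\end{equation}
\end{theorem}
\begin{proof}
Use \eqref{eq_hard} with
\[
\gamma^2:=100p\epsilon^2,\qquad8\sigma^2:=(\beta-4)\gamma^2+V-\epsilon^2 .
\]
Since $(\beta-4)\gamma^2\ge20\beta p\epsilon^2$ and $V-\epsilon^2\ge-\beta p\epsilon^2$, we have
\begin{equation}
8\sigma^2\ge\beta p\epsilon^2+(V-\epsilon^2)_+>0. \label{eq_sigma}
\end{equation}
As $\gamma\le10\epsilon$, Lemma~\ref{lem_combine} applies if $c\le c_1/100$. Answer the query $w_k=(x,s)$ by
\[
A_k:=\begin{cases}
\kappa\,\big(2\grad F_0(x)+2\xi,\ \epsilon\big),&\text{if }x\in U,\\
\kappa\,\grad F(x,s),&\text{otherwise,}
\end{cases}
\]
with a fresh $\xi\sim\mathcal N_{J(x)}(\sigma)$. Conditions \eqref{eq_R1} and \eqref{eq_R2} are immediate when $x\notin U$. When $x\in U$, \eqref{eq_saw} gives
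\begin{align*}
\kappa^{-1}\langle\E_k[A_k],\grad F(w_k)\rangle-\|\grad F(w_k)\|^2
&=\|\grad F_0(x)\|^2+S'(s)(\epsilon-S'(s))\\
&\ge\gamma^2-100p\epsilon^2=0,
\end{align*}
which is \eqref{eq_R1}. Also
\begin{align*}
\kappa^{-2}\E_k[\|A_k\|^2]&\le4\|\grad F_0(x)\|^2+8\sigma^2+\epsilon^2\\
&=4\|\grad F_0(x)\|^2+(\beta-4)\gamma^2+V\le\beta\|\grad F(w_k)\|^2+V .
\end{align*}
This implies \eqref{eq_R2}, because $F-\Flow\ge\Delta/2$. Thus every value of $(\theta,S)$ defines an instance. For $x\in U$ the answer is a fixed function of $\grad F_0(x)+\xi$, so Lemma~\ref{lem_combine} gives $K_\ell(\epsilon,\delta)>c_1L\Delta\sigma^2/\gamma^4$. Substituting \eqref{eq_sigma} proves \eqref{eq_main}, and \eqref{eq_tight} then follows from Theorem~\ref{thm_upper}.
\end{proof}

\begin{remark}
The randomness in the selection rule of \cite{roberts} cannot be removed either. Suppose $\epsilon^2<V$ and $24\ell\epsilon^2\le L\Delta$, and put $b:=\min\{2\epsilon,\sqrt V\}$. In dimension one, answer every query with $\kappa b$. A deterministic server then returns a fixed list $\hat s_1,\ldots,\hat s_\ell$. The function with $F'(s)=b\max_i\chi(L(s-\hat s_i)/b)$ is $L$-smooth and has oscillation at most $3\ell b^2/L\le\Delta/2$. With $\Flow=F(0)-\Delta$ it satisfies \eqref{eq_R1} and \eqref{eq_R2}, and the server fails however large $K$ is. Similar resisting oracles are used in nonsmooth optimization \cite{jordan}.
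\end{remark}

\subsection{One Byzantine Node} \label{sec_one_node}
Definition~\ref{def_complexity} admits any answers satisfying \eqref{eq_R1} and \eqref{eq_R2}, and one might suspect that real aggregators behave better. We now obtain the same dependence on $\epsilon$ and $\delta$ in the distributed model itself.

Call $\Agg$ \emph{symmetric} if it has the following two properties.
\begin{enumerate}
\item For all $a,z_1,\ldots,z_m\in\R^d$ and $t\in\{\pm1\}$, the vector $\Agg(a+tz_1,\ldots,a+tz_m)$ has the same law as $a+t\,\Agg(z_1,\ldots,z_m)$.
\item Each coordinate of the output lies between the smallest and largest values of that coordinate among the inputs.
\end{enumerate}
Krum, the marginal and geometric medians, the mean-around-median and Bulyan are built by comparing distances and taking means and medians. They are symmetric, provided ties are broken uniformly at random and a segment of medians is resolved by its midpoint.

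\begin{lemma} \label{lem_flip}
Let $\zeta_1,\ldots,\zeta_m\in\{\pm1\}$ be i.i.d.\ with $|\E[\zeta_1]|\le1/(3m)$.
\begin{enumerate}
\item There is a randomized rule that looks at the signs, changes at most one, and produces i.i.d.\ fair signs.
\item If $m\ge3$ is odd, then $\zeta_m$ can be replaced by a sign independent of the others so that the majority of the $m$ signs is fair.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, assume $t:=\Prob(\zeta_1=1)\in[\frac12-\frac1{6m},\frac12]$. Let $\pi_k(u)$ and $H_k(u)$ be the probabilities that a $\mathrm{Bin}(m,u)$ variable equals $k$ and is at least $k$, respectively. For $u\in[t,1/2]$,
\[
0\le H_k'(u)=\frac ku\,\pi_k(u)\le3m\Big(1+\frac1{3m}\Big)^m\pi_k(1/2)\le6m\,\pi_k(1/2).
\]
Integrating gives $H_{k+1}(1/2)\le H_k(t)\le H_k(1/2)$. Under the quantile coupling, the number $X$ of plus signs and a variable $X'\sim\mathrm{Bin}(m,1/2)$ therefore satisfy $X\le X'\le X+1$. Sample $X'$ given $X$, and if $X'=X+1$ flip a uniformly chosen minus sign. The result is exchangeable and has $X'$ plus signs, so it is uniform on $\{\pm1\}^m$.

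For the second part, let $k:=m-1$ and $Y:=\zeta_1+\cdots+\zeta_k$. The last sign decides the majority exactly when $Y=0$, so it suffices to show that $\Prob(Y>0)$ and $\Prob(Y<0)$ are both at most $1/2$. For fair signs, $Y=0$ has probability at least $1/\sqrt{2k}$, so both are at most $\frac12-\frac1{2\sqrt{2k}}$. By Pinsker's inequality, the bias changes them by at most $\sqrt{2k}\,|t-\frac12|\le\frac1{3\sqrt{2k}}$.
\end{proof}

\begin{theorem} \label{thm_byzantine}
There is an absolute constant $c_2>0$ with the following property. Let $m\ge3$, $\alpha\in(0,\pi/2)$, $\delta\in(0,1/2)$ and $\ell\ge1$, and let $\Agg$ be symmetric. Suppose
\[
\epsilon^2\le c_2\min\left\{\frac{C}{m^2},\frac{L\Delta\sin\alpha}{\ell}\right\}
\qquad\text{and}\qquad
K\le c_2\,\frac{L\Delta\,C\sin^2\alpha}{m\,\delta^{2/\ell}\epsilon^4}.
\]
Then for every server, even one that sees all $m$ reports, there are $F$, $G$ and an adversary with $q=1$ such that the server fails with probability greater than $\delta$, although Assumptions~\ref{ass_smooth}--\ref{ass_res} hold with $A=0$, $B=1$ and $E_2=4m$.

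If $m$ is odd, $\Agg$ is the marginal median, and the server sees only the aggregates, then the Byzantine node can be the same in every iteration and need not see the other reports.
\end{theorem}
\begin{proof}
Let $\nu^2:=C/3$, and use \eqref{eq_hard} with $\gamma^2:=100p\epsilon^2/\sin\alpha$ and $\sigma^2:=\nu^2/m$. For small $c_2$ we have $\nu\ge6m\epsilon$, and the conditions on $\epsilon$, $\gamma$ and $K$ in Lemma~\ref{lem_combine} hold. When $x\notin U$, let $G(x,s):=\grad F(x,s)$ and make no attack. Then $A_k=\grad F(w_k)$, and the assumptions hold there. When $x\in U$, let
\[
G(x,s):=\big(\grad F_0(x)+\xi,\ \kappa\epsilon+\nu\zeta\big),
\]
where $\xi\sim\mathcal N_{J(x)}(\nu)$ and $\zeta$ is an independent sign with mean $(S'(s)-\kappa\epsilon)/\nu$. This mean is at most $2\epsilon/\nu\le1/(3m)$ in absolute value. The estimator is unbiased and its variance lies in $[\nu^2,3\nu^2]$, so Assumption~\ref{ass_es} holds.

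The adversary applies Lemma~\ref{lem_flip}(1) to the $m$ signs. The reports become $a+z_1,\ldots,a+z_m$, where $a:=(\grad F_0(x),\kappa\epsilon)$ and the $z_i$ are i.i.d.\ and symmetric about zero. The first property of $\Agg$ gives $\E_k[A_k]=a$, and so
\begin{align*}
\langle\E_k[A_k],\grad F(w_k)\rangle-\kappa\|\grad F(w_k)\|^2
&=(1-\kappa)\|\grad F_0(x)\|^2+\kappa S'(s)(\epsilon-S'(s))\\
&\ge\gamma^2\sin\alpha-100p\epsilon^2=0 .
\end{align*}
The second property gives $\|A_k-a\|^2\le\sum_i\|z_i\|^2$. Hence
\[
\E_k[\|A_k\|^2]\le\|a\|^2+3m\nu^2\le4m\big(\|\grad F(w_k)\|^2+\nu^2\big)\le4m\,\E_k[\|G(w_k)\|^2].
\]
Since $\E[\|z_i\|^4]=\bigO(\nu^4)$, we likewise get $\E_k[\|A_k\|^4]=\bigO(m^2)\,(\E_k[\|G(w_k)\|^2])^2$. The cases $r=3,4$ of Assumption~\ref{ass_res} follow from this by Jensen's inequality.

It remains to simulate the reports from $J(x)$ and $g:=\grad F_0(x)+\bar\xi$, where $\bar\xi\sim\mathcal N_{J(x)}(\sigma)$. Draw independent $\xi'_1,\ldots,\xi'_m\sim\mathcal N_{J(x)}(\nu)$ and fair signs $\zeta'_1,\ldots,\zeta'_m$, and output
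\[
\Big(g+\xi'_i-\frac1m\sum_{j=1}^m\xi'_j,\ \ \kappa\epsilon+\nu\zeta'_i\Big),\qquad i\in[m].
\]
The mean of a Gaussian sample is independent of its residuals, so these vectors have the joint law of the reports. Lemma~\ref{lem_combine} now proves the first claim.

For the second claim, node $m$ reports an honest $x$ part and draws its sign as in Lemma~\ref{lem_flip}(2). The marginal median acts on each coordinate separately, so $A_k$ has the same law as under the first attack, and the same proof applies.
\end{proof}

For fixed $m$, $\ell$ and $\alpha$, Theorem~\ref{thm_upper} matches this bound in $L$, $\Delta$, $C$, $\epsilon$ and $\delta$. The honest noise is Gaussian in $x$ and bounded in $s$, so heavy tails play no part.

\section{Convergence Rates in Probability} \label{sec_rates}
We first restate Theorem~\ref{thm_main} as a limit on the rate in $K$.

\begin{corollary} \label{cor_tail}
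Let $\beta\ge5$ and $\epsilon^2\le\min\{cL\Delta,V/2\}$. For every $K\ge1$ and every server returning one point $\hat w$, there is an instance with
\begin{equation}
\Prob\big(\|\grad F(\hat w)\|>\epsilon\big)\ge\min\left\{\frac13,\ \frac1{2\epsilon^2}\sqrt{\frac{cL\Delta V}{K}}\right\}. \label{eq_tail}
\end{equation}
Consequently, for $V>0$ and fixed $r\ge1$, the worst-case value of $(\E[\|\grad F(\hat w)\|^r])^{1/r}$ is $\Omega(K^{-1/(2\max\{r,2\})})$ as $K\to\infty$.
\end{corollary}
\begin{proof}
Let $\delta$ be the right-hand side of \eqref{eq_tail}. Then \eqref{eq_main} gives $K_1(\epsilon,\delta)\ge2K$, which proves \eqref{eq_tail}. Hence $\E[\|\grad F(\hat w)\|^r]\ge\epsilon^r\delta$. Take $\epsilon$ of order $K^{-1/4}$ if $r\le2$, and $\epsilon$ fixed if $r>2$.
\end{proof}

So the exponent $1/4$ approached in \cite{roberts} is available for moments up to the second and for no higher moment. The instances behind this have a dimension that grows as $\delta\to0$, but a polynomial cost is already present in the plane.

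\begin{corollary} \label{cor_plane}
Let $\beta\ge5$, $\delta\in(0,1/2)$ and $\epsilon^2\le\min\{cL\Delta,V/2\}$. A server that returns one point, and fails with probability at most $\delta$ on all instances with $d=2$, must have
\[
K+1=\Omega\left(\frac{\min\{V,L\Delta\}}{\delta\epsilon^2}\right).
\]
\end{corollary}
\begin{proof}
Take $\gamma$ and $\sigma$ as in the proof of Theorem~\ref{thm_main}, so that $\gamma^2=100\delta\epsilon^2$ and $\sigma^2\ge V/16$. Draw $\theta$ uniformly from $[0,\Delta/(4\gamma)]$, and replace the chain by the function on $\R$ with $F_0(0)=0$ whose derivative is $L(x-\theta)$ clipped to $[-\gamma,\gamma]$. Let $U:=\{x:|x-\theta|\ge\gamma/L\}$ and $\xi\sim N(0,\sigma^2)$. The first part of Lemma~\ref{lem_combine} still holds.

The proofs of Lemma~\ref{lem_combine} and Theorem~\ref{thm_main} then carry over once we know that $\Prob(\mathcal E)\ge1/2$ in the auxiliary experiment. If the observations $F_0'(x)+\xi$ were replaced by $\xi$, the $K+1$ chosen points would be independent of $\theta$, and $\mathcal E$ would fail with probability at most $8(K+1)\gamma^2/(L\Delta)$. The likelihood ratio of the actual observations has second moment at most $e^{K\gamma^2/\sigma^2}$. By the Cauchy--Schwarz inequality, $\Prob(\mathcal E)\ge1/2$ whenever $(K+1)\gamma^2\le\min\{\sigma^2,L\Delta/(32e)\}$.
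\end{proof}

Our instances rely on $\|\E_k[A_k]\|$ being at least $\kappa\epsilon$ at points where the gradient is much smaller than $\epsilon$. If this is ruled out, a variant of the two-phase method of \cite{ghadimi} applies.

\begin{theorem} \label{thm_two_phase}
Let $A'=0$ and $\delta\in(0,1/2)$. Suppose that for a known $b\in[0,\epsilon)$ the answers also satisfy
\begin{equation}
\|\E_k[A_k]\|\le\kappa\big(b+\sqrt\beta\,\|\grad F(w_k)\|\big). \label{eq_overshoot}
\end{equation}
Put $\omega:=(\epsilon-b)/4$. Then one $\epsilon$-stationary point can be returned with probability at least $1-\delta$ using
\[
\bigO\left(\Big(1+\frac{L\Delta\beta^2(V+\omega^2)}{\omega^4}\Big)\log\frac1\delta+\frac{V+\beta\epsilon^2}{\omega^2}\log^2\frac1\delta\right)\quad\text{queries}.
\]
\end{theorem}
\begin{proof}
Call a point with gradient $g$ good if $\sqrt\beta\|g\|\le2\omega$, and bad if $\|g\|>\epsilon$. Use Theorem~\ref{thm_upper}, with $p=1/2$ and accuracy $2\omega/\sqrt\beta$, to generate $n_1:=\lceil\log_2(2/\delta)\rceil$ candidates. With probability at least $1-\delta/2$, one of them is good.

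To test a candidate, query it $n_2:=\lceil4(V+\beta\epsilon^2)/\omega^2\rceil$ times, and accept if the average of the vectors $A_k/\kappa$ has norm at most $\epsilon-\omega$. Write this average as $\bar a+\bar\xi$, where $\bar a$ is the average of the conditional means. By \eqref{eq_R1}, \eqref{eq_overshoot}, \eqref{eq_R2} and the orthogonality of martingale differences,
\[
\|g\|\le\|\bar a\|\le b+\sqrt\beta\|g\|,\qquad\E[\|\bar\xi\|^2]\le\frac{V+\beta\|g\|^2}{n_2},
\]
conditionally on everything before the test. Rejecting a good point requires $\|\bar\xi\|>\omega$. Accepting a bad point requires $\|\bar\xi\|\ge\|g\|-\epsilon+\omega\ge\omega\|g\|/\epsilon$. By Markov's inequality, each of these has conditional probability at most $(V+\beta\epsilon^2)/(n_2\omega^2)\le1/4$.

Test each candidate $n_3:=\lceil8\log(2n_1/\delta)\rceil$ times, and return any candidate accepted in a majority of its tests. By the Azuma--Hoeffding inequality, some good or bad candidate is misjudged with probability at most $n_1e^{-n_3/8}\le\delta/2$. Adding the $n_1n_2n_3$ test queries to those used for the candidates gives the stated bound.
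\end{proof}

\begin{corollary} \label{cor_threshold}
Let $A'=0$, $\beta\ge5$, $\delta\in(0,1/2)$ and $\epsilon^2\le cL\Delta$, and put $\epsilon_*:=\sqrt{C'}/(1-\sin\alpha)$.
\begin{enumerate}
\item With all other parameters fixed, $K_1(\epsilon,\delta)=\Theta(\delta^{-2})$ if $\epsilon<\epsilon_*$, and $K_1(\epsilon,\delta)=\bigO(\log^2(1/\delta))$ if $\epsilon>\epsilon_*$.
\item If $C'=0$, then $K_1(\epsilon,\delta)$ equals $L\Delta\beta\epsilon^{-2}\min\{1/\delta,\beta\}$ up to a factor $\bigO(\log^2(1/\delta))$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Jensen's inequality, \eqref{eq_R2} implies \eqref{eq_overshoot} with $b=\sqrt V=\epsilon_*$. The first part then follows from Theorems~\ref{thm_upper}, \ref{thm_main} and~\ref{thm_two_phase}. For the second part, Theorems~\ref{thm_upper} and~\ref{thm_main} match when $\delta\ge1/\beta$. When $\delta<1/\beta$, use $K_1(\epsilon,\delta)\ge K_1(\epsilon,1/\beta)$ and Theorem~\ref{thm_two_phase} with $b=0$.
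\end{proof}

\begin{remark}
A bound of the form \eqref{eq_overshoot} with $b=0$ is one of the assumptions on SGD in \cite[Assumption 4.3]{bottou}, but it is not part of Assumption~\ref{ass_res}. For $B'\ge4$ it follows from the relative error bound $\|\E_k[A_k]-\grad F(w_k)\|\le\sin(\alpha)\|\grad F(w_k)\|$, which \cite{blanchard} proves for Krum when the noise is small compared with the gradient. In that regime confidence is cheap. Expected smoothness allows noise that is large compared with the gradient, and this is where the instances of Theorem~\ref{thm_byzantine} lie.
\end{remark}

\section{Conclusion} \label{sec_conclusion}
Under Byzantine resilience and expected smoothness, a server can visit many nearly stationary points without being able to tell which ones they are. As a result, the random selection of an iterate proposed in \cite{roberts}, run with a tuned learning rate, is optimal in both accuracy and confidence, at a cost of $\Theta(\delta^{-2}\epsilon^{-4})$ iterations. A logarithmic cost in $1/\delta$ requires a further assumption such as \eqref{eq_overshoot}, or a list of outputs that grows as $\delta\to0$.

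Our bounds for lists differ by a factor of order $\ell$, and we have not optimized the dependence on $m$ in Theorem~\ref{thm_byzantine} or the restriction $\beta\ge5$. In fixed dimension $d\ge2$, we only place the exponent of $1/\delta$ between $1$ and $2$. It would also be interesting to find this exponent when the angle between $\E_k[A_k]$ and $\grad F(w_k)$ is itself at most $\alpha$, a condition that excludes our sawtooth but does not imply \eqref{eq_overshoot}.

\begin{thebibliography}{99}

\bibitem{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023), pp.~165--214.

\bibitem{blanchard}
P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer, \emph{Machine learning with adversaries: Byzantine tolerant gradient descent}, in NeurIPS, 2017.

\bibitem{bottou}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, \emph{Optimization methods for large-scale machine learning}, SIAM Rev., 60 (2018), pp.~223--311.

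\bibitem{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp.~71--120.

\bibitem{demidovich}
Y.~Demidovich, G.~Malinovsky, I.~Sokolov, and P.~Richt\'arik, \emph{A guide through the zoo of biased SGD}, in NeurIPS, 2023.

\bibitem{bulyan}
E.~M. El~Mhamdi, R.~Guerraoui, and S.~Rouault, \emph{The hidden vulnerability of distributed learning in Byzantium}, in ICML, 2018.

\bibitem{fatkhullin}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan, \emph{Can SGD handle heavy-tailed noise?}, arXiv:2508.04860, 2025.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim., 23 (2013), pp.~2341--2368.

\bibitem{jordan}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis, \emph{Deterministic nonsmooth nonconvex optimization}, in COLT, 2023.

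\bibitem{karimireddy}
S.~P. Karimireddy, L.~He, and M.~Jaggi, \emph{Learning from history for Byzantine robust optimization}, in ICML, 2021.

\bibitem{khaled}
A.~Khaled and P.~Richt\'arik, \emph{Better theory for SGD in the nonconvex world}, Trans. Mach. Learn. Res., 2023.

\bibitem{polyak}
B.~T. Polyak and Ya.~Z. Tsypkin, \emph{Pseudogradient adaptation and training algorithms}, Autom. Remote Control, 34 (1973).

\bibitem{roberts}
L.~Roberts and E.~Smyth, \emph{A simplified convergence theory for Byzantine resilient stochastic gradient descent}, EURO J. Comput. Optim., 10 (2022), 100038.

\bibitem{ruan}
B.~Ruan, X.~Wang, and Y.-F. Liu, \emph{Byzantine-robust distributed SGD: A unified analysis and tight error bounds}, arXiv:2604.10179, 2026.

\bibitem{sadiev}
A.~Sadiev, M.~Danilova, E.~Gorbunov, S.~Horv\'ath, G.~Gidel, P.~Dvurechensky, A.~Gasnikov, and P.~Richt\'arik, \emph{High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance}, in ICML, 2023.

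\bibitem{shi}
Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling, \emph{Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity}, arXiv:2503.16337, 2025.

\bibitem{shyam}
A.~Shyam and B.~Bullins, \emph{On the limits of biased derivative information for nonconvex stochastic optimization}, arXiv:2606.19553, 2026.

\bibitem{wu}
W.~B. Wu, \emph{Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds}, arXiv:2609.30499, 2026.

\bibitem{xie}
C.~Xie, O.~Koyejo, and I.~Gupta, \emph{Generalized Byzantine-tolerant SGD}, arXiv:1802.10116, 2018.

\bibitem{zhou}
Q.~Zhou, \emph{Near-optimal complexity of finding approximate local minima of nonconvex finite sums}, arXiv:2611.05807, 2026.

\end{thebibliography}

\end{document}
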